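# Exact High-Order Markov Blanket Discovery with an Optimal Number of Independence Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Parity-type relations hide members of a Markov blanket from methods that assume faithfulness. Lee, Krishnamoorthy and Piatkowski (2026) showed that their algorithm kOMB recovers the blanket under $k$-order faithfulness, an $l$-bounded separator assumption and an additional in-blanket witness hypothesis. It can need $\Omega(n^{k+l+1})$ conditional independence tests on $n$ variables, even for a blanket of constant size. We remove the witness hypothesis, weaken the remaining assumptions and determine the optimal number of tests. Our randomised algorithm always returns the exact blanket and, like kOMB, conditions on at most $k+l$ variables. For fixed $k,l$ and an unknown blanket size $d$, it uses $O\big((d+1)^l\,n^{\max(k+1,l)}\big)$ tests in expectation. The dependence on $n$ is optimal, and so is the dependence on $d$ when $k\ge1$ and $l\le k+1$. For $k,l\geq1$ we also prove that smaller conditioning sets do not suffice, and that under our assumption no deterministic algorithm improves on the exponent $k+l+1$ for all $d$.

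## 1 Introduction

Markov blanket (MB) discovery asks for the smallest set of variables that separates a target $Y$ from the rest of a Bayesian network or Markov random field. Constraint-based methods such as Grow and Shrink (Margaritis and Thrun, 1999) look for it with conditional independence (CI) tests. Most of them assume faithfulness, which already fails when $Y$ is a noisy parity of its parents.

Several methods tolerate such failures. Margaritis (2009) grows the candidate blanket by sets of variables, and Marx et al. (2021) handle XOR-type triples under 2-adjacency faithfulness. Both condition on the whole candidate blanket. The size of a conditioning set, called the *order* of the test, matters because the contingency table grows exponentially with it. If the order is unrestricted, total conditioning (Pellet and Elisseeff, 2008) needs only one test per variable. Hourican et al. (2026) study a bounded-order variant of the method of Marx et al. empirically, and note that the original recovery theorem does not cover it.

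The closest work is that of Lee et al. (2026). Their algorithm kOMB handles interactions among $k+2$ variables with tests of order at most $k+l$. Its guarantee has two limitations. Exact recovery needs each blanket member to be exposed by variables that are themselves in the blanket. Moreover, the cost depends on the size $K$ of the largest candidate blanket, which may be as large as $n$.

The number of CI tests has also been studied for learning an entire graph under faithfulness (Mokhtarian et al., 2020; Korhonen et al., 2024; Franquesa Monés et al., 2026). Those upper bounds do not cover the present setting.

**Contributions.** Section 3 shows that both limitations of kOMB occur. Section 4 isolates a weaker, local assumption. Under it, the algorithm RSE of Section 5 recovers the blanket exactly. The costs of searching for exposing sets and for separators are added in RSE, whereas kOMB multiplies them. Section 6 gives matching lower bounds. For $k=l=2$, a setting that Lee et al. recommend, and bounded blanket size, the worst case drops from $\Omega(n^5)$ tests to an optimal $\Theta(n^3)$.

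| Method | Hypotheses | Tests of order at most $k+l$ |
|---|---|---|
| kOMB | Assumptions 1–3, in-blanket witnesses | $O(K^{l+1}n^{k+1})$ with $d\le K\le n$ |
| RSE | Assumption 4, implied by 1–3 | $O((d+1)^l\,n^{\max(k+1,l)})$ expected |
| Any algorithm | Assumptions 1–3, in-blanket witnesses | $\Omega(n^{\max(k+1,l)})$ |

## 2 Graphical Models and Independence Tests

A model is a graph $\mathcal G$, directed acyclic or undirected, together with a distribution $\mathbb P$ on its vertices $V=U\cup\{Y\}$, where $|U|=n$. The blanket $B=\mathrm{MB}_{\mathcal G}(Y)$ consists of the neighbours of $Y$ and, in the directed case, the other parents of its children. It separates $Y$ from $U\setminus B$. We put $d=|B|$.

The symbol $\perp$ denotes independence in $\mathbb P$. We identify a variable with its singleton. We write $\mathcal P_{\le j}(S)$ for the family of subsets of $S$ with at most $j$ elements, and $\binom{|S|}{\le j}$ for their number. An algorithm sees the model only through tests "is $X\perp X'\mid W$?", where $X,X'$ are single variables. Constants in asymptotic notation may depend on $k$ and $l$.

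**Assumption 1 (Global Markov Property).** Every separation in $\mathcal G$ is a conditional independence in $\mathbb P$.

## 3 Existing Assumptions and the Limits of kOMB

Let $X,X'\in V$ be distinct and let $S\subseteq V\setminus\{X,X'\}$. Write $\mathrm{sep}(X,X';S)$ for the statement
$$\forall Z\in\mathcal P_{\le k}(V\setminus\{X,X'\})\ \ \exists T\subseteq S:\quad X\perp X'\mid Z\cup T .$$
Write $\mathrm{sep}_l(X,X';S)$ for the same statement with the extra requirement $|T|\le l$. Lee et al. (2026) make the following assumptions, for all $X,X',S$.

**Assumption 2 ($k$-Order Faithfulness).** If $\mathrm{sep}(X,X';S)$ holds, then $S$ separates $X$ from $X'$ in $\mathcal G$.

**Assumption 3 ($l$-Bounded Separators).** $\mathrm{sep}(X,X';S)$ and $\mathrm{sep}_l(X,X';S)$ are equivalent.

**Definition 1 (Witness).** A set $Z\in\mathcal P_{\le k}(U\setminus X)$ is a *witness* for $X\in U$ if $Y\not\perp X\mid Z\cup T$ for every $T\in\mathcal P_{\le l}(U\setminus X)$.

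Their main theorem states that kOMB returns $B$ under Assumptions 1–3, provided that every $X\in B$ has a witness contained in $B$. We call these four conditions the *kOMB hypotheses*. For fixed $k,l$, their complexity bound evaluates to $O(K^{l+1}n^{k+1})$ tests.

The next two examples, verified in Appendix B, use the graph $\mathcal G_B$ in which $U$ is complete and $Y$ is adjacent exactly to $B$. It may be read as undirected, or as a directed acyclic graph in which $Y$ is a sink.

**Example 1 (Witnesses Outside the Blanket).** Let $k\ge1$, $l\ge2$, $|B|=k+2$ and $U=B\cup\{C\}$. There is a model on $\mathcal G_B$ satisfying Assumptions 1–3 in which every witness of a blanket member contains $C$. On this model kOMB never returns $B$, in whatever order it visits the variables.

**Example 2 (A Hidden Separator).** Let $|B|=l\ge1$. There is a faithful model on $\mathcal G_B$ that satisfies the kOMB hypotheses. Suppose that kOMB scans the variables in a fixed order with $B$ last, and scans subsets by size and then lexicographically. It then performs $\Omega(n^{k+l+1})$ tests.

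## 4 The Local $(k,l)$-Faithfulness Relaxation

We keep only two consequences of Assumptions 1–3. Both concern tests of order at most $k+l$ that involve the target.

**Assumption 4 (Local $(k,l)$-Faithfulness).**

- (a) Every $X\in B$ has a witness, which may lie anywhere in $U\setminus X$.
- (b) For every $X\in U\setminus B$ and $Z\in\mathcal P_{\le k}(U\setminus X)$, some $T\in\mathcal P_{\le l}(B)$ satisfies $Y\perp X\mid Z\cup T$.

**Lemma 1 (The Local Assumption Is Weaker).** Assumptions 1–3 imply Assumption 4. For $k\ge1$ and $l\ge2$, there are faithful Bayesian networks that satisfy Assumptions 1 and 4 and violate Assumption 2.

The proof is in Appendix B. Under Assumption 4, the blanket is exactly the set of variables that have a witness. There are
$$M=n\binom{n-1}{\le k}\ \text{ pairs }(X,Z)\qquad\text{and}\qquad L=\binom{n}{\le l}\ \text{ candidate separators }T.$$
Exhaustive search therefore already dispenses with in-blanket witnesses, at a cost of up to $ML$ tests. The main task is to replace this product by a sum.

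## 5 RSE: Reweighted Separator Elimination

To discard a variable $X$, we find a separator for each of its pairs $(X,Z)$. By Assumption 4(b), the few small subsets of $B$ jointly serve all pairs with $X\notin B$. RSE learns to propose useful separators by rewarding a success heavily and penalising a failure lightly.

Reweighting towards a small unknown set is an idea of Littlestone (1988) and Clarkson (1995). The choice of a separator can also be viewed as an adversarial bandit problem (Auer et al., 2002). Our use of a polynomial potential to avoid a logarithmic factor is inspired by Audibert and Bubeck (2009). The analysis below is self-contained.

### 5.1 Theoretical Algorithm

**Algorithm 1 (RSE).** The input is $Y,k,l$ and access to CI tests.

1. Set $S\leftarrow U$. For each $X\in U$, let $\mathcal Z_X$ be a list of the sets in $\mathcal P_{\le k}(U\setminus X)$.
2. For $\rho=1,2,4,\dots$, carry out a *phase* consisting of Steps 3–5.
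3. Set $\kappa\leftarrow16\rho$, and set $c_T\leftarrow\kappa$ for every $T\in\mathcal P_{\le l}(U)$.
4. While $\binom{|S|}{\le l}>\rho$, for at most $32\rho(M+L)$ *rounds*:
   - Draw $X$ uniformly from $S$ and let $Z$ be the first set in $\mathcal Z_X$.
   - Independently draw $T\in\mathcal P_{\le l}(U)$ with probability proportional to $c_T^2$.
   - If $Y\perp X\mid Z\cup(T\setminus X)$, the round *succeeds*. Add $\kappa$ to $c_T$ and delete $Z$ from $\mathcal Z_X$. If this empties $\mathcal Z_X$, delete $X$ from $S$.
   - Otherwise the round *fails*. Set $c_T\leftarrow\max(\kappa,c_T-1)$.
5. If $\binom{|S|}{\le l}\le\rho$, compute and return
$$\big\{X\in S:\ \exists Z\in\mathcal P_{\le k}(U\setminus X)\ \ \forall T\in\mathcal P_{\le l}(S\setminus X):\ Y\not\perp X\mid Z\cup T\big\}.\tag{1}$$

The algorithm is not told $d$. The following theorem is proved in Appendix C.

**Theorem 1 (Correctness of RSE).** Under Assumption 4, and hence under Assumptions 1–3 alone, RSE terminates and returns $\mathrm{MB}_{\mathcal G}(Y)$ for every outcome of its random choices. All its tests have order at most $k+l$.

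### 5.2 Computational Complexity of RSE

**Theorem 2 (Complexity of RSE).** Under Assumption 4, the expected number of tests performed by RSE is at most
$$200\binom{2d}{\le l}(M+L).$$
For fixed $k,l$, this is $O\big((d+1)^l\,n^{\max(k+1,l)}\big)$. If a test takes time $\tau$, the expected running time is at most $O(\tau+\log n)$ times this bound.

The proof is in Appendix D. Theorems 1 and 2 use only the fact that the table of test decisions satisfies (a) and (b). Fix one witness for each member of $B$, and one separator for each pair in (b). It then suffices that at most $dL+M$ predetermined decisions are correct. All other decisions may be wrong.

For $l\le k+1$, Theorem 2 improves on the kOMB bound even when $K=d$. For $l\ge k+2$, the kOMB bound can be smaller if $K$ happens to stay small. One can obtain the better of the two by alternating tests between RSE and the grow phase of kOMB followed by (1). That grow phase stops only when no variable outside its candidate set has a witness, so this second procedure is also correct under Assumption 4.

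## 6 Lower Bounds

The following results hold for both types of graph and are proved in Appendix E. An algorithm *solves* a class of models if it returns $B$ with probability at least $2/3$ on each of them. Its cost is its largest expected number of tests on a model in the class.

The dependence on $n$ in Theorem 2 is optimal, even under stronger hypotheses and with larger tests.

**Theorem 3 (Optimality in $n$).** Fix $k,l,w\ge0$ and let $s=\max(k+1,l)$. Consider the models with $|B|=s$ that satisfy the kOMB hypotheses. Solving this class with tests of order at most $w$ costs $\Omega(n^s)$, where the constant may depend on $w$.

In the next two theorems, $k,l\ge1$ and $n$ is a sufficiently large multiple of $l+2$.

**Theorem 4 (Optimality in $d$).** Let $(k+1)(l+3)\le d\le n/2$. Consider the models with $|B|\le d$ that satisfy Assumptions 1 and 4. Solving this class with tests of order at most $k+l$ costs $\Omega(d^{\,l}n^{k+1})$.

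For $l\le k+1$, the optimal cost in this range is thus $\Theta(d^{\,l}n^{k+1})$. The last theorem concerns the randomisation and the order of the tests.

**Theorem 5 (Randomness and Order).** For every $0<\varepsilon<1$ there is a constant $d$ such that the following hold for models with $|B|=d$.

1. Under Assumptions 1 and 4, a deterministic algorithm with tests of order at most $k+l$ needs more than $n^{k+l+1-\varepsilon}$ tests.
2. Under the kOMB hypotheses, it still needs more than $n^{k+l-\varepsilon}$ tests.
3. Under the kOMB hypotheses, no algorithm with tests of order less than $k+l$ solves the class, however many tests it makes.

## 7 Conclusion

Exact high-order MB discovery does not require in-blanket witnesses. For blankets of size at most a constant $d\ge\max(k+1,l)$, it takes $\Theta(n^{\max(k+1,l)})$ tests of order at most $k+l$, and a simple reweighting rule attains this bound.

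Two questions remain open: the best dependence on $d$ when $l\ge k+2$, and the exact deterministic exponent under the full kOMB hypotheses. Our lower bounds concern algorithms that see only CI decisions, and most of the constructions use large alphabets. We have not evaluated RSE empirically.

# Supplementary Material

## A Distributions with Prescribed Independencies

In both versions of $\mathcal G_B$, the only separations between nonempty sets are those of $Y$ from a subset of $U\setminus S$ by a set $S\supseteq B$. Indeed, any two vertices of $U$ are adjacent. If $b\in B\setminus S$, then every $X\in U\setminus S$ either equals $b$ or reaches $Y$ through the non-collider $b$.

The next lemma uses the standard secret-sharing scheme for a general access structure (Ito et al., 1987; Benaloh and Leichter, 1988).

**Lemma 2 (Layers).** Let $\Gamma_1,\dots,\Gamma_J$ be upward-closed families of subsets of $U$, each containing $B$ and not containing $\emptyset$. There is a distribution with finite ranges, Markov to $\mathcal G_B$, such that:

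- any two variables of $U$ are dependent given any set of other variables;
- for $X\in U$ and $W\subseteq U\setminus X$, we have $Y\not\perp X\mid W$ if and only if some $j$ has $W\notin\Gamma_j$ and $W\cup X\in\Gamma_j$.

*Proof.* Each variable is a tuple of bits drawn in mutually independent layers. In layer $j$, give $Y$ a fair bit $y_j$. For each minimal set $A\in\Gamma_j$, give one bit to each variable of $A$. These bits are uniform subject to having parity $y_j$, and different sets $A$ are treated independently given $y_j$.

If $W\in\Gamma_j$, the bits held by $W$ determine $y_j$. Otherwise $W$ misses an element of every minimal set, and its bits are independent of $y_j$. So the conditional mutual information between $Y$ and $X$ given $W$, within layer $j$, is one bit if $W\notin\Gamma_j$ and $W\cup X\in\Gamma_j$. It is zero otherwise.

For each pair in $U$, add a layer that gives the same fair bit to those two variables only. Conditional mutual information is additive over independent layers, which proves both listed properties. Finally, $Y$ is a function of $B$, so the distribution is Markov to $\mathcal G_B$. ∎

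**Lemma 3 (Verifying Assumptions 2 and 3).** A distribution from Lemma 2 satisfies Assumptions 2 and 3 on $\mathcal G_B$ if the following hold.

1. Each $X\in B$ has a set $Z\in\mathcal P_{\le k}(U\setminus X)$ with $Y\not\perp X\mid W$ whenever $Z\subseteq W\subseteq U\setminus X$.
2. Assumption 4(b) holds.
3. For each $X\in U\setminus B$ and $b\in B$, some $Z\in\mathcal P_{\le k}(U\setminus\{X,b\})$ has $Y\not\perp X\mid W$ whenever $Z\subseteq W\subseteq U\setminus\{X,b\}$.

*Proof.* For pairs within $U$, both $\mathrm{sep}$ and $\mathrm{sep}_l$ fail for every $S$. By condition 1, the same is true of $(Y,X)$ with $X\in B$.

Let $X\notin B$. If $B\subseteq S$, both statements hold by condition 2, and $S$ separates $Y$ from $X$. Otherwise both fail, by condition 3 applied to some $b\in B\setminus S$. ∎

## B Proofs for Sections 3 and 4

**Verification of Example 1.** Apply Lemma 2 to
$$\Gamma_j=\{W: B\subseteq W\}\cup\{W: C\in W,\ |W\cap B|\ge j\},\qquad j=k,\ k+1,\ k+2 .$$
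A variable $X\in B$ depends on $Y$ given $W$ exactly when $W=B\setminus X$, or when $C\in W$ and $|W\cap B|\ge k-1$. The variable $C$ depends on $Y$ given $W\subseteq B$ exactly when $|W|\in\{k,k+1\}$.

We check the conditions of Lemma 3.

1. Take $Z$ to consist of $C$ and $k-1$ elements of $B\setminus X$.
2. Take $T=\emptyset$ if $|Z|<k$. If $|Z|=k$, take $T=B\setminus Z$, which has two elements.
3. Take $Z$ to be any $k$ elements of $B\setminus b$.

The shrink phase of kOMB can stop at $S$ only if each $X\in S$ depends on $Y$ given some $Z\in\mathcal P_{\le k}(S\setminus X)$. This is false for $S=B$, because $|B\setminus X|=k+1$. ∎

**Verification of Example 2.** Apply Lemma 2 to $\Gamma_j=\{W:B\subseteq W\text{ or }|W|\ge j\}$ for $1\le j\le n$. Then $Y\perp X\mid W$ if and only if $B\subseteq W$, so the model is faithful. Lemma 3 applies with $Z=\emptyset$ and $T=B$, and $\emptyset$ is an in-blanket witness for every member.

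The grow phase of kOMB finds no independence while $B\not\subseteq S$. It therefore adds the variables in order until $S=U$. To remove a non-member $X$, the shrink phase must separate it for every $Z\in\mathcal P_{\le k}(S\setminus X)$. When $Z\cap B=\emptyset$, the only separator of size at most $l$ is $B$, which is tried last. Each of the first $\lfloor n/2\rfloor$ removals thus costs $\Omega(n^{k+l})$ tests. ∎

**Proof of Lemma 1.** A variable $X\in B$ is adjacent to $Y$ or shares a child with it, so $U\setminus X$ does not separate the two. By Assumption 2, $\mathrm{sep}(Y,X;U\setminus X)$ fails. This gives a witness for $X$ and proves (a).

By Assumption 1, $Y\perp U\setminus B\mid B$. For $X\in U\setminus B$, weak union and decomposition give $Y\perp X\mid B\cup Z$ for every $Z\subseteq U\setminus X$. Hence $\mathrm{sep}(Y,X;B)$ holds, and Assumption 3 turns it into (b).

For the second claim, take a distribution that is Markov and faithful to
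$$Y\to C_1\leftarrow D_1\to C_2\leftarrow D_2\to\cdots\to C_{k+1}\leftarrow D_{k+1}.$$
Here $B=\{C_1,D_1\}$, with witnesses $\emptyset$ and $\{C_1\}$ respectively, and (b) holds with $T=B$. The set $S=\{C_1,\dots,C_{k+1}\}$ does not separate $Y$ from $D_{k+1}$. However, every $Z$ of size at most $k$ omits a collider, so $\mathrm{sep}(Y,D_{k+1};S)$ holds with $T=\emptyset$. Thus Assumption 2 fails. ∎

## C Correctness of RSE

**Proof of Theorem 1.** A witness for $X$ is never deleted from $\mathcal Z_X$, because no round that uses it can succeed. By (a), we therefore have $B\subseteq S$ throughout.

Consider the set (1). Each $X\in B$ belongs to it by (a). If $X\in S\setminus B$, then $B\subseteq S\setminus X$, and (b) excludes $X$. So (1) equals $B$.

Every phase is finite, and the condition in Step 5 holds once $\rho\ge L$. Every conditioning set is the union of a set of size at most $k$ and a set of size at most $l$. ∎

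## D Complexity of RSE

**Lemma 4 (One Phase).** Suppose that Assumption 4 holds and that a phase starts with $\rho\ge\binom{2d}{\le l}$. Conditionally on the preceding history, RSE returns in this phase with probability at least $3/4$.

*Proof.* Call a round *cold* if the drawn set has $c_T=\kappa$ before the update, and *warm* otherwise. Let $F$ be the number of cold rounds in the phase.

*Warm rounds.* At most $M$ rounds succeed, since each success deletes a pair $(X,Z)$. The nonnegative integer $\sum_T(c_T-\kappa)$ starts at zero. It rises by $\kappa$ at each success, falls by one at each warm failure, and is unchanged at a cold failure. So there are at most $\kappa M$ warm failures, and the phase has at most
$$M+\kappa M+F\le17\rho M+F\tag{2}$$
rounds.

*Cold rounds.* Let $\mathcal H=\mathcal P_{\le l}(B)$, so that $|\mathcal H|\le\rho$. Define
$$\Phi=\sum_{T\in\mathcal H}\frac1{c_T},\qquad \Lambda=\sum_{T\in\mathcal P_{\le l}(U)}c_T^2 .$$
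Condition on the history before a round, and then on the drawn variable $X$. Let $\delta_T$ be the change in $1/c_T$ that would result from drawing $T$. If that round would succeed, then
$$c_T^2\,\delta_T=-\frac{\kappa c_T}{c_T+\kappa}\le-\frac\kappa2=-8\rho .$$
If it would fail, then
$$c_T^2\,\delta_T\le\frac{c_T}{c_T-1}\le2 .$$

A round takes place only when $\binom{|S|}{\le l}>\rho\ge\binom{2d}{\le l}$, which forces $|S|>2d$. Hence $X\notin B$ with probability at least $1/2$. In that case, by (b), at least one $T\in\mathcal H$ would succeed. Averaging over $X$ and $T$ gives
$$\mathbb E[\Delta\Phi\mid\text{history}]=\frac1\Lambda\,\mathbb E_X\sum_{T\in\mathcal H}c_T^2\,\delta_T\le\frac{2\rho-4\rho}{\Lambda}=-\frac{2\rho}{\Lambda}.$$
At most $L$ sets have $c_T=\kappa$, so
$$\Pr[\text{cold}\mid\text{history}]\le\frac{L\kappa^2}{\Lambda}\le\frac{L\kappa^2}{2\rho}\,\mathbb E[-\Delta\Phi\mid\text{history}].$$

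Sum this inequality over the boundedly many possible rounds, counting both sides as zero once the loop has ended. The potential starts at $|\mathcal H|/\kappa\le\rho/\kappa$ and stays positive. Therefore
$$\mathbb E F\le\frac{L\kappa^2}{2\rho}\cdot\frac\rho\kappa=8\rho L .$$

If the phase does not return, it has used all $32\rho(M+L)$ rounds. By (2), this requires $F\ge32\rho L$. Markov's inequality bounds the probability of that event by $1/4$. ∎

**Proof of Theorem 2.** Step 5 uses at most $M\binom{|S|}{\le l}\le\rho M$ tests, so a phase uses at most $33\rho(M+L)$ tests. Let $\rho_0$ be the least power of two that is at least $\binom{2d}{\le l}$. By Lemma 4, the phase with $\rho=2^i\rho_0$ is reached with probability at most $4^{-i}$. The expected number of tests is therefore at most
$$33(M+L)\Big(2\rho_0+\sum_{i\ge1}2^i\rho_0\,4^{-i}\Big)=99\rho_0(M+L)\le200\binom{2d}{\le l}(M+L).$$

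For the running time, store the weights $c_T^2$ in a balanced binary tree of partial sums. Since $\rho\le2L$ and $c_T\le\kappa(M+1)$, all stored integers have $O(\log n)$ bits for fixed $k,l$. A draw or an update takes $O(\log n)$ expected word operations. Initialisation takes $O(M+L)$ operations per phase and is absorbed in the bound. ∎

## E Proofs of the Lower Bounds

### E.1 Dependence on $n$

The argument hides a set that a test must contain in order to be informative, as in Mokhtarian et al. (2020) and Korhonen et al. (2024).

**Proof of Theorem 3.** We give a model for every $s$-element set $B\subseteq U$.

If $s=k+1$, let the variables of $U$ be independent fair bits, and let $Y$ equal the parity of $B$ with probability $0.9$. The graph has edges from $B$ to $Y$, or a clique on $B\cup Y$ in the undirected case. Two variables are dependent given $W$ exactly when both lie in $B\cup Y$ and $W$ contains the other $k$ elements of that set.

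For pairs inside $B\cup Y$, both $\mathrm{sep}$ and $\mathrm{sep}_l$ therefore always fail. For all other pairs, both always hold and the pair is separated in the graph. The set $B\setminus X$ is a witness for $X\in B$, so the kOMB hypotheses hold. Call "independent" the default answer.

If $s=l>k+1$, use the model of Example 2 and call "dependent" the default answer.

In either case, a test receives the default answer unless its at most $w+2$ variables include $B$. Choose $B$ uniformly, fix the random choices of the algorithm, and follow the run in which all answers are default. Its first $t$ tests contain at most $t\binom{w+2}{s}$ of the possible sets $B$, and its output is right for at most one $B$. So the probability of halting correctly within $t$ tests is at most
$$\Big(t\tbinom{w+2}{s}+1\Big)\Big/\tbinom ns .$$
An algorithm of cost $\mu$ halts correctly within $3\mu$ tests with probability at least $1/3$. Hence $\mu=\Omega(n^s)$. ∎

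### E.2 A Family of Hard Models

From now on $k,l\ge1$ and $q=k+l$.

**Lemma 5 (Prescribing the Tests of Order $q$).** Let $|B|\ge q+2$, and let $\mathcal O$ be any family of $(q+1)$-element subsets of $U$. Lemma 2 yields a distribution $\mathbb P_{B,\mathcal O}$ in which
$$Y\perp X\mid W\iff |W|<k,\ \text{ or }\ W\cup X\in\mathcal O,\ \text{ or }\ B\subseteq W.\tag{3}$$

*Proof.* Take $\Gamma_j=\{W:B\subseteq W\text{ or }|W|\ge j\}$ for $k+1\le j\le n$, and then remove the sets of $\mathcal O$ from $\Gamma_{q+1}$. The removed sets are minimal and differ from $B$, so Lemma 2 applies.

If $|W|<k$, then $W\cup X$ lies in no $\Gamma_j$. If $B\subseteq W$, then $W$ lies in every $\Gamma_j$. If $W\cup X\in\mathcal O$, then $W\in\Gamma_j$ for $j\le q$, and $W\cup X\notin\Gamma_j$ for $j>q$. These three cases give independence. In every other case, $j=|W|+1$ gives dependence. ∎

We call the sets in $\mathcal O$ *open*. A test of $Y$ against $X$ given $W$ *probes* the set $W\cup X$. The answers to tests of order at most $q$ depend on $\mathcal O$ but not on $B$.

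Split $U$ into $p=l+2$ parts $A_1,\dots,A_p$ of size $a=n/p$, with indices modulo $p$.

- A *row* is a $(k+1)$-element subset of one part.
- An *entry* of a row $R\subseteq A_i$ is a set $R\cup T$, where $T$ has one element in each of $A_{i+1},\dots,A_{i+l}$. Since $k\ge1$, it contains no row other than $R$.
- A $(q+1)$-element set is *free* if it contains no row.

**Lemma 6 (Valid Models).** Let $B$ have at least $k+1$ elements in each part, and let all free sets be open. Suppose that:

- (α) every row $R\not\subseteq B$ has an $l$-element set $T\subseteq B$ with $R\cup T$ open;
- (β) every $X\in B$ lies in a row $R\subseteq B$ that is contained in no open set.

Then $(\mathcal G_B,\mathbb P_{B,\mathcal O})$ satisfies Assumptions 1 and 4, has in-blanket witnesses, and satisfies conditions 1 and 2 of Lemma 3.

*Proof.* Lemma 5 applies because $|B|\ge p(k+1)\ge q+2$. For $X$ and $R$ as in (β), equation (3) shows that $Y$ and $X$ are dependent given every superset of $R\setminus X$. This proves (a), with in-blanket witnesses, and condition 1.

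For (b), let $X\notin B$. If $|Z|<k$, take $T=\emptyset$. If $Z\cup X$ is a row, use (α). Otherwise $Z\cup X$ has $k+1$ elements, with at most $k$ in each part. Add $l$ new elements of $B$ one at a time, always in a part that currently contributes fewer than $k$ elements. This is possible because $pk\ge q+1$ and each part contains at least $k+1$ elements of $B$. The resulting set is free, and hence open. ∎

### E.3 Dependence on $d$

**Proof of Theorem 4.** Let $h=\lfloor(d-k-1)/p\rfloor$. Then $k+1\le h\le a/2$ and $h=\Omega(d)$. Fix a set $B$ with $h$ elements in each part.

For each row $R\not\subseteq B$, independently choose $E_R$ uniformly among the $h^l$ entries $R\cup T$ with $T\subseteq B$. Let $\mathcal O$ consist of these entries and the free sets. By Lemma 6, the model $\mathbb P_{B,\mathcal O}$ belongs to the class. We bound the expected number of tests on this random model.

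Fix a row $R$ disjoint from $B$. Lemma 6 also applies to the alternative model with blanket $B\cup R$ and open family $\mathcal O\setminus\{E_R\}$, and $|B\cup R|\le d$. At order at most $q$, the two models differ only on tests that probe $E_R$. The algorithm outputs $B$ with probability at least $2/3$ on the first model and at most $1/3$ on the second. It must therefore probe $E_R$ with probability at least $1/3$.

Now fix the random choices of the algorithm and all $E_{R'}$ with $R'\ne R$. Until $E_R$ is probed, the run coincides with the run on the alternative model, which does not depend on $E_R$. So the probability that $E_R$ is hit within the first $\lfloor h^l/6\rfloor$ probes of entries of $R$ is at most $1/6$.

With probability at least $1/6$, the algorithm thus makes more than $h^l/6$ probes of entries of $R$. Their expected number is at least $h^l/36$. Different rows have different entries, and $\Omega(n^{k+1})$ rows are disjoint from $B$. Summing over these rows gives $\Omega(d^{\,l}n^{k+1})$. ∎

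### E.4 Randomness and Order

**Proof of Theorem 5.** Put
$$h=\lfloor2(k+1)/\varepsilon\rfloor+1,\qquad d=ph,\qquad t=\lfloor n^{l-\varepsilon/2}\rfloor .$$
Constants in this proof may also depend on $\varepsilon$. Run a deterministic algorithm for at most $Q$ tests against the following adversary.

A test between two variables of $U$ is answered "dependent". A test of $Y$ against $X$ is answered "independent" if its order is below $k$, and "dependent" if its order lies in $\{k,\dots,q-1\}$. At order $q$, the adversary declares the probed set open ("independent") or closed ("dependent"), and repeats that declaration if the set is probed again. A new set is treated as follows.

- A free set is declared open.
- An entry of a row $R$ is declared closed if fewer than $t$ entries of $R$ have been declared closed. Otherwise it is declared open, and $R$ is called *heavy*.
- Every other set is declared closed.

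Each row ends with at most $t$ closed entries, and at most $Q/t$ rows are heavy.

Fix a set $B_0$ with $h$ elements in each part. Let $\pi$ permute each part uniformly and independently, and put $B=\pi(B_0)$. We show that, with probability $1-o(1)$, the answers agree with a valid model whose blanket is $B$. At least two different blankets are then consistent with the answers, so a correct algorithm cannot have halted.

*Part 1.* Let $Q=n^{k+l+1-\varepsilon}$. We exclude two events.

The first is that some heavy row lies in $B$. Its probability is at most $(Q/t)(h/a)^{k+1}=O(n^{-\varepsilon/2})$.

The second is that, for some row $R$, all entries $R\cup T$ with $T\subseteq B$ were declared closed. Fix $R\subseteq A_i$. Reveal the elements of $B$ in $A_{i+1},\dots,A_{i+l}$ in $h$ steps, one element per part in each step. Given the earlier steps, each step produces a set $T$ that is uniform among at least $(a-h)^l$ possibilities. At most $t$ of these give a closed entry. A union bound over the rows bounds the probability of the second event by
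$$n^{k+1}\Big(\frac{t}{(a-h)^l}\Big)^{h}=O\big(n^{k+1-\varepsilon h/2}\big)=o(1).$$

Suppose that neither event occurs. For each row $R\not\subseteq B$, choose an entry $R\cup T$ with $T\subseteq B$ that was not declared closed. Let $\mathcal O$ consist of these chosen entries, the free sets and the sets declared open. By (3), $\mathbb P_{B,\mathcal O}$ agrees with every answer.

Condition (α) holds by construction. Condition (β) holds because $h\ge k+1$ and no row inside $B$ is heavy. Lemma 6 shows that the model is valid.

*Part 2.* Let $Q=n^{k+l-\varepsilon}$. The two events above still have probability $o(1)$. We modify $\mathcal O$ so that condition 3 of Lemma 3 also holds.

Write $B_0=\{b_1,\dots,b_d\}$. For each $j$, fix an $l$-element set $T_j\subseteq B_0$ that contains $b_j$ and has at most one element in each part. Identify each $A_i\setminus B_0$ with the cyclic group $\mathbb Z_{a-h}$. For every $x$ in this group and every $1\le j\le d$, call
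$$R=\{x,\ x+j,\ \dots,\ x+kj\}$$
a *key row*, with *label* $b_j$ and *key set* $R\cup T_j$.

When $a-h>(k+1)d$, the label is well defined, because $j$ is the smallest cyclic gap of $R$. There are at most $dn$ key rows, and every non-member lies in a key row with each label. Transport the key rows, labels and key sets by $\pi$.

The image of a key row is uniform among the $\binom a{k+1}$ rows of its part. So the probability that some key row is heavy is
$$O\big(n\cdot(Q/t)/n^{k+1}\big)=O(n^{-\varepsilon/2}).$$
The image of a key set is uniform among $\Omega(n^{q+1})$ sets. So the probability that some key set was probed is $O(nQ/n^{q+1})=O(n^{-\varepsilon})$.

Suppose that none of the four events occurs. Define $\mathcal O$ as in Part 1, but for each key row use its key set in place of the chosen entry. The model still agrees with every answer, and (α) still holds.

Apart from its own key row, a key set contains only rows made of $k\ge1$ non-members and one member. Such rows are neither key rows nor subsets of $B$. Hence (β) still holds, and the only open set containing a key row is its key set.

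Given $X\notin B$ and $b\in B$, take a key row $R\ni X$ with label $b$, and put $Z=R\setminus X$. Let $Z\subseteq W\subseteq U\setminus\{X,b\}$. Then $|W|\ge k$ and $B\not\subseteq W$. The set $W\cup X$ contains $R$ and omits $b$, so it is not open. By (3), $Y\not\perp X\mid W$. This is condition 3 of Lemma 3, and Lemmas 3 and 6 now give the kOMB hypotheses.

*Part 3.* Apply the construction of Part 2 with no tests made. None of the four events can occur, so every set $B$ with $h$ elements in each part is the blanket of a model satisfying the kOMB hypotheses. By Lemma 2 and (3), these models agree on all tests of order less than $q$. An algorithm restricted to such tests has the same output distribution on all of them. It cannot be correct with probability $2/3$ on two models with different blankets. ∎
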